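# A Short Proof of the Interval Dominance Structural Result for Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy gave conditions under which a finite Markov decision process (MDP), discounted or with finite horizon, has an increasing optimal policy. The rewards, including any terminal reward, and the transition tail probabilities must increase with the state. The running rewards and the tails must also satisfy an interval dominance inequality, with common positive multipliers that increase with the action. We give a short, self-contained proof from Bellman's equation. A one-line recursion over the actions replaces the theory of the interval dominance order, and a running maximum replaces the convergence of value iteration. We also treat the companion theorem for concave costs and TP3 transition matrices, using one determinant in place of variation diminution. As stated in the arXiv text, that theorem fails with three actions. We prove it for multipliers that decrease with the action.

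## 1 Introduction

A *structural result* for an MDP deduces the shape of an optimal policy from the model, without solving for the policy. The classical example says that monotone, supermodular data yield a policy that increases with the state [Topkis, 1998; Puterman, 1994]. Throughout, increasing and decreasing are meant weakly.

Krishnamurthy [2023] weakened supermodularity to an inequality of Quah and Strulovici [2009]. For a function $\phi$ of a state $x$ and an action $a$, write $\Delta\phi(x,a)=\phi(x,a+1)-\phi(x,a)$. We say that $(\phi,\alpha)\in\mathcal I$ if

$$
\Delta\phi(\bar x,a)\;\ge\;\alpha_{x,\bar x,a}\,\Delta\phi(x,a)\qquad\text{for all }\bar x>x\text{ and all }a, \tag{1}
$$

where the multipliers $\alpha_{x,\bar x,a}$ are positive and increasing in $a$. Supermodularity is the case $\alpha\equiv1$.

The only earlier proof of his main theorem known to us is the original one. It is brief because it imports four results:

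1. Value iteration preserves monotonicity and converges.
2. Stochastic dominance, applied to two mixtures of transition rows, orders expectations.
3. Inequality (1) implies the interval dominance order.
4. That order makes maximizers monotone.

**Main Results.** Section 3 proves the main theorem (Theorem 1) in full without these imports. The proof takes no limits and introduces no order on functions or distributions other than the pointwise one. Its key quantity is the most that can be gained by raising the action. This gain obeys a one-line recursion, and (1) passes directly through that recursion. The resulting bound also lets us drop part of the monotonicity assumptions when the multipliers are at least one (Corollary 1). Corollary 2 extends the theorem to average rewards.

Section 4 treats the second result of Krishnamurthy [2023], on concave costs and TP3 matrices. We give a counterexample to its statement, prove it with the monotonicity of the multipliers reversed, and prove its corollary unchanged. All statements and labels attributed to that paper refer to its arXiv text.

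The conclusion about maximizers in Lemma 1 is due to Quah and Strulovici [2009], whose argument, in its continuous form, integrates by parts. The bound (6) that we use instead is a deterministic analogue of their result that patience raises the value of a stopping problem [Quah and Strulovici, 2013]. The expansion (4) is standard [Puterman, 1994, Section 4.7], and its use with linear inequalities follows the convex cone viewpoint of Smith and McCardle [2002]. The properties (3) are those of Blackwell [1965]. Using determinants to preserve convexity is classical [Karlin, 1968; van Zwet, 1968]. Our contribution is the shorter route through these ideas, together with the extensions and the correction.

## 2 Background. Bellman's Equation

The states are $1,\dots,X$ and the actions are $1,\dots,A$, with $A\ge2$. Action $a$ in state $x$ earns $r(x,a)$. The next state is drawn from $P_x(a)$, the $x$-th row of a stochastic matrix $P(a)$. For a column vector $v\in\mathbb R^X$, put

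$$
Q_v(x,a)=r(x,a)+\rho\,P_x(a)\,v,\qquad Tv(x)=\max_a Q_v(x,a). \tag{2}
$$

In a discounted MDP, $0<\rho<1$, the value function satisfies $V=TV$, and $Q=Q_V$. In an MDP with horizon $N$ and terminal reward $\tau$, we have $\rho=1$, $V_N=\tau$, $V_k=TV_{k+1}$ and $Q_k=Q_{V_{k+1}}$ for $k=0,\dots,N-1$.

Any policy that maximizes $Q(x,\cdot)$, or $Q_k(x,\cdot)$ at each time $k$, is optimal [Puterman, 1994, Chapters 4 and 6]. We let $\mu^*(x)$ and $\mu_k^*(x)$ be the *smallest* maximizers.

Two properties of $T$ are immediate from (2):

$$
u\le v\ \Rightarrow\ Tu\le Tv,\qquad\quad T(v+\delta)=Tv+\rho\delta\quad\text{for constant }\delta. \tag{3}
$$

## 3 MDP Structural Results without the Interval Dominance Order

Let $S_l(x,a)=\sum_{j\ge l}P_{xj}(a)$ denote the transition tails. The assumptions, with their original labels, are as follows.

- **(A1)** $r(x,a)$ increases in $x$ for each $a$.
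- **(A2)** $S_l(x,a)$ increases in $x$ for each $l$ and $a$.
- **(A5)** $\tau$ is increasing.
- **(A6)–(A8)** There is one family $\alpha$ such that $(r,\alpha)\in\mathcal I$ and $(S_l,\alpha)\in\mathcal I$ for every $l$.

**Main Result.**

**Theorem 1** (Krishnamurthy). *Assume (A1), (A2) and (A6)–(A8).*

*(i) In a discounted MDP, the optimal policy $\mu^*(x)$ increases in $x$.*

*(ii) In a finite horizon MDP that also satisfies (A5), each $\mu_k^*(x)$ increases in $x$.*

*Remark.* In (ii), the data and the multipliers may depend on $k$. The proof is the same, with $T$ depending on $k$.

**Proof:** *Step 1. One Bellman step.* Writing $v(j)$ as $v(1)$ plus its successive increments gives

$$
Q_v=r+\rho\,v(1)+\rho\sum_{l=2}^X\big[v(l)-v(l-1)\big]\,S_l . \tag{4}
$$

If $v$ is increasing, then $Q_v$ is a constant plus a nonnegative combination of $r,S_2,\dots,S_X$. Each of these increases in $x$ and satisfies the linear inequalities (1) with the same $\alpha$, so $Q_v$ does too. In particular, $Tv$ is increasing.

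*Step 2. The value function is increasing.* In (ii), this follows from Step 1 by induction from $V_N=\tau$. In (i), let $W(x)=\max_{z\le x}V(z)$, the least increasing vector above $V$. The vector $TW$ is increasing and $TW\ge TV=V$, so $TW\ge W$. With $\delta=\max_x[W(x)-V(x)]\ge0$, (3) gives

$$
W\le TW\le T(V+\delta)=V+\rho\delta .
$$

Hence $\delta\le\rho\delta$, so $\delta=0$ and $V=W$.

*Step 3. The policy is increasing.* By Steps 1 and 2, $Q$ satisfies (1). For $x<\bar x$, apply Lemma 1 below to $f=Q(x,\cdot)$ and $g=Q(\bar x,\cdot)$ to get $\mu^*(x)\le\mu^*(\bar x)$. The same argument applies to each $Q_k$. $\square$

**Lemma 1.** *Let $f,g:\{1,\dots,A\}\to\mathbb R$ satisfy $\Delta g(a)\ge\alpha_a\,\Delta f(a)$ for $a<A$, where $0<\alpha_1\le\dots\le\alpha_{A-1}$. Then the smallest maximizer of $f$ is at most the smallest maximizer of $g$.*

**Proof:** Let $G_f(a)=\max_{b\ge a}f(b)-f(a)\ge0$ be the gain from raising the action, and define $G_g$ likewise. Separating $b=a$ from $b>a$ gives

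$$
G_f(A)=0,\qquad G_f(a)=\big[\Delta f(a)+G_f(a+1)\big]^+, \tag{5}
$$

where $t^+=\max\{t,0\}$. Put $\alpha_A=\alpha_{A-1}$. We claim that

$$
G_g(a)\ge\alpha_a\,G_f(a)\qquad\text{for all }a. \tag{6}
$$

Both sides vanish at $a=A$. If (6) holds at $a+1$, then $G_g(a+1)\ge\alpha_aG_f(a+1)$ because $\alpha_{a+1}\ge\alpha_a$. So (5) gives

$$
G_g(a)\ge\big[\alpha_a\Delta f(a)+\alpha_aG_f(a+1)\big]^+=\alpha_aG_f(a).
$$

If $a$ maximizes $g$, then $G_g(a)=0$, and (6) forces $G_f(a)=0$. No action above $a$ improves on $f(a)$, so $f$ has a maximizer at or below $a$. $\square$

This completes the proof of Theorem 1. The rest of the paper gives extensions.

### 3.1 Example 1. MDPs with Partly Monotone Data

The bound (6) compares values as well as maximizers. This makes some of the monotonicity assumptions redundant.

**Corollary 1.** *Suppose that an action $a_0<A$ satisfies $\alpha_{x,x+1,a_0}\ge1$ for all $x<X$. Then Theorem 1 holds with (A1) and (A2) assumed only for the actions $a\le a_0$.*

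**Proof:** Assumptions (A1) and (A2) were used only to show that $Tv$ is increasing when $v$ is. For such $v$, (4) still shows that $Q_v$ satisfies (1), and that $Q_v(x,a)$ increases in $x$ for $a\le a_0$. By (6), the gain $G_{Q_v(x,\cdot)}(a_0)$ increases in $x$. Therefore so does

$$
\max_{b\ge a_0}Q_v(x,b)=Q_v(x,a_0)+G_{Q_v(x,\cdot)}(a_0).
$$

Thus $Tv$ is a maximum of increasing vectors. $\square$

**Example.** Take $X=3$, $A=2$, $P(1)=P(2)=I$, $r(\cdot,1)=(0,0,0)$ and $r(\cdot,2)=(-1,-2,1)$. Let $\alpha_{1,2,1}=2$ and let the other multipliers equal $1$. Then (A1) fails for action $2$, but Corollary 1 applies with $a_0=1$.

### 3.2 Example 2. Average Reward MDPs

Krishnamurthy [2023] remarks that Theorem 1 extends to unichain average reward MDPs. The usual vanishing discount argument removes the unichain assumption. We use one known fact: in a finite MDP, a stationary policy that is optimal for all $\rho$ close to $1$ maximizes the long-run average reward from every initial state [Blackwell, 1962; Puterman, 1994, Chapter 10].

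**Corollary 2.** *Under (A1), (A2) and (A6)–(A8), some increasing stationary policy is optimal for all $\rho$ close to $1$, and hence for the average reward.*

**Proof:** There are finitely many stationary policies. So Theorem 1(i) yields the same increasing policy $\mu$ along some sequence $\rho_n\uparrow1$. For any stationary policy $\nu$ and initial state, the discounted reward of $\mu$ minus that of $\nu$ is a rational function of $\rho$. It is nonnegative at every $\rho_n$, and hence for all $\rho$ close to $1$. Only finitely many such functions occur. $\square$

## 4 Example 3. MDPs with Concave Value Functions

We now minimize costs. In (2), replace $r$ by a cost $c$ and $\max$ by $\min$. The policies $\mu^*$ and $\mu_k^*$ are the smallest minimizers, and (3) still holds.

A vector is concave (convex) if its successive increments decrease (increase). A matrix is TP3 if all its minors of order at most three are nonnegative [Karlin, 1968]. The original statement mentions only order three, but its proof uses order two as well.

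The assumptions involve one family of positive multipliers $\alpha_{x,\bar x,a}$.

- **(C1)** $c(x,a)$ is increasing and concave in $x$.
- **(C2)** Each $P(a)$ is TP3, and its mean $\sum_j jP_{xj}(a)$ is increasing and concave in $x$.
- **(C3)** $\Delta c(\bar x,a)\ge\alpha_{x,\bar x,a}\,\Delta c(x,a)$ for $\bar x>x$.
- **(C4)** $[P_{\bar x}(a+1)-P_{\bar x}(a)]\,v\ge\alpha_{x,\bar x,a}\,[P_x(a+1)-P_x(a)]\,v$ for $\bar x>x$ and every increasing concave $v$.
- **(C5)** The terminal cost $\tau$, if there is one, is increasing and concave.

Condition (C4) is the original second order dominance condition, written in terms of expectations.

*Remark (a counterexample).* Theorem 2 of Krishnamurthy [2023] asserts that the optimal policy decreases when $\alpha$ increases in $a$. Take $X\ge2$, $A=3$, $P(a)=I$ and $\tau=0$, with

$$
c(1,\cdot)=(0,2,1),\qquad c(x,\cdot)=(2,4,1)\quad\text{for }x\ge2 .
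$$

The action increments are $(2,-1)$ in state $1$ and $(2,-3)$ elsewhere. So (C1)–(C5) hold with $(\alpha_{1,\bar x,1},\alpha_{1,\bar x,2})=(1,3)$ and all other multipliers equal to $1$. The state never moves, so the unique optimal actions are $1$ in state $1$ and $3$ in state $2$. No optimal policy is decreasing.

Part (i) below is the corrected statement. It coincides with the original when $\alpha$ does not depend on $a$, and in particular when $A=2$. Part (ii) is Corollary 5 of that paper.

**Theorem 2.** *Consider a discounted or finite horizon cost MDP.*

*(i) If (C1)–(C5) hold and $\alpha$ decreases in $a$, then $\mu^*$ (respectively, each $\mu_k^*$) is decreasing.*

*(ii) Replace "increasing" by "decreasing" in (C1) and (C5), replace "concave" by "convex" in (C2) and (C4), and reverse the inequality in (C3). If these conditions hold and $\alpha$ increases in $a$, then $\mu^*$ (respectively, each $\mu_k^*$) is increasing.*

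**Proof:** Let $K$ be the cone of increasing concave vectors in (i), and of decreasing concave vectors in (ii). Lemma 2 below, applied to $-v$ in case (ii), shows that $P(a)v\in K$ whenever $v\in K$. The cone $K$ contains the constants and is closed under sums and under pointwise infima of families bounded below. Hence $TK\subseteq K$, and every $V_k$ lies in $K$.

In the discounted case, let $W$ be the infimum of all members of $K$ above $V$. It is the least such member, so Step 2 of the proof of Theorem 1 gives $V=W\in K$.

Fix $x<\bar x$. We argue for $Q$; the argument for $Q_k$ is identical.

In (i), (C3) and (C4) with $v=V$ give $\Delta Q(\bar x,a)\ge\alpha_{x,\bar x,a}\Delta Q(x,a)$. Apply Lemma 1 to $f=-Q(\bar x,\cdot)$ and $g=-Q(x,\cdot)$, with the increasing multipliers $1/\alpha_{x,\bar x,a}$.

In (ii), the modified (C3) and (C4) with $v=-V$ give $(-Q,\alpha)\in\mathcal I$. Apply Lemma 1 to $f=-Q(x,\cdot)$ and $g=-Q(\bar x,\cdot)$. $\square$

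**Lemma 2.** *Let $P$ be a TP3 stochastic matrix with mean $m(x)=\sum_j jP_{xj}$. If $m$ is concave, then $P$ preserves increasing concave vectors. If $m$ is convex, then $P$ preserves increasing convex vectors.*

**Proof:** Let $M$ be an $X\times n$ matrix with $n\le3$. By the Cauchy–Binet formula, each $n\times n$ minor of $PM$ is a sum of products of an $n\times n$ minor of $P$ and one of $M$. So if those of $M$ are nonnegative, so are those of $PM$. Taking $M=[\mathbf 1,u]$ and using $P\mathbf 1=\mathbf 1$ shows that $Pu$ is increasing whenever $u$ is.

Given a vector of either type in the lemma, choose $L>0$ larger than all its increments. Complete it to a pair $v,w$ with $v(j)+w(j)=Lj$, where $v$ is increasing concave and $w$ is increasing convex. The minor of $[\mathbf 1,v,w]$ on rows $i<j<l$ equals

$$
L\Big[(l-j)\big(v(j)-v(i)\big)-(j-i)\big(v(l)-v(j)\big)\Big],
$$

which is nonnegative by concavity.

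Fix $1<x<X$. Let $p_-,p_+\ge0$ be the increments of $Pv$ to the left and right of $x$, and let $q_-,q_+\ge0$ be those of $Pw$. The minor of $[\mathbf 1,Pv,Pw]$ on rows $x-1,x,x+1$ is

$$
p_-q_+-p_+q_-\ge0 .
$$

Therefore $p_+>p_-$ and $q_+<q_-$ cannot both hold.

Now use $Pv+Pw=Lm$. If $m$ is concave, the first of these strict inequalities implies the second, so it fails and $Pv$ is concave. If $m$ is convex, the second implies the first, so it fails and $Pw$ is convex. $\square$

## 5 Summary and Discussion

*Summary.* Theorem 1 follows from the tail expansion (4), a comparison of $V$ with its running maximum, and the recursion (5). The last two arguments also prove Theorem 2, once a $3\times3$ determinant has shown that concavity is preserved.

*Discussion. The direction of the multipliers.* Recursion (5) is Bellman's equation for a stopping problem along the action axis. At action $a$, one either stops or collects $\Delta f(a)$ and moves on. The option to continue has nonnegative value, and increasing multipliers give it at least as much weight as the current increment. This is the only place where their monotonicity is used. A decreasing policy requires exchanging the two states, which replaces $\alpha$ by $1/\alpha$. That is why Theorem 2(i) needs decreasing multipliers.
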